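# Design Adaptivity in Partly Linear Models with a Convex Nuisance Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the regression function $E(Y\mid Z,X)=\beta Z+\phi(X)$. Suppose that the errors are standard normal, that $\beta$ and $Z$ are bounded, and that $\phi$ lies in a given bounded, symmetric, convex and pointwise separable class $\mathcal F$. We ask when one estimate attains, up to a constant, the minimax risk that would be available if the distribution of $(Z,X)$ were known, for every such distribution and every sample size. We show that this is possible for all continuous linear functionals if and only if it is possible for $\beta$ alone, and that both hold if and only if $\mathcal F$ has finite *noise capacity*. This means that $\mathcal F$ cannot explain half the variance of pure noise of arbitrarily large total variance. The same criterion applies to regression without the linear term. For global losses over finite sets of functionals, finite capacity allows one to match the best linear estimate in the white noise model with known design. We also show that $\beta$ is root-$n$ estimable, uniformly over designs with $E\operatorname{var}(Z\mid X)$ bounded below, if and only if the fat-shattering dimension of $\mathcal F$ at scale $r$ is $O(r^{-2})$. For a Hölder ball of order $k$ in $d$ variables both criteria reduce to $2k\ge d$. For additive classes they can differ.

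**Keywords.** Partly linear models; design adaptivity; minimax linear estimation; modulus of continuity; unlabeled data; fat-shattering dimension.

## 1 Introduction

Let $Y$ be a response, $Z$ a real-valued treatment and $X$ a covariate. The partly linear model specifies that

$$E(Y\mid Z,X)=\beta Z+\phi(X),\tag{1.1}$$

with $\beta$ and $\phi$ unknown. It is a standard way to estimate a treatment effect after a flexible adjustment for covariates; see Speckman [20].

Truong [24] studied local polynomial estimates of $\phi$ and their attainment of the $L_2$ and $L_\infty$ rates of Stone [21]. He assumed that $\phi$ and $E(Z\mid X=x)$ have $k$ bounded derivatives, that $X$ has a continuous density bounded away from zero on a compact subset of $\mathbb R^d$, and that $2k>d$. He emphasized that the density need not be smooth, a property related to what Fan [8] called design adaptivity.

Some of these assumptions concern the class of functions $\phi$. The others concern the *design*, that is, the distribution of $(Z,X)$, and one would like to dispense with them altogether. For which classes does a single estimate do as well, under every design, as the best estimate that knows the design? Equivalently, when is there nothing to gain from the propensity score, or from unlimited unlabeled data? Ben-David, Lu and Pál [5] raised the corresponding question for classification.

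Positive answers are known for particular classes. Gaïffas [9], Schmidt-Hieber and Zamolodtchikov [19] and Zamolodtchikov [26] obtained design-dependent rates for Hölder classes under regularity conditions on the design. Mou, Ding, Wainwright and Bartlett [14] treated balls in reproducing kernel Hilbert spaces. Hirshberg and Wager [10] proved asymptotic efficiency for Donsker classes under a fixed design distribution.

In the other direction, Robins and Ritov [16] showed that the design can be indispensable when $\phi$ is unrestricted. Robins et al. [17], Aronow and Lopatto [4] and Hou and Li [11] studied minimax rates for Hölder classes with low smoothness or rough designs. Hu and Simchi-Levi [12] found the worst risk for $\beta$ over all classes with prescribed approximation and stochastic errors. We know of no earlier necessary and sufficient condition for a given general class.

The purpose of this paper is to give such a condition. We assume normal errors, bounded $\beta$ and $Z$, and a bounded, symmetric, convex, pointwise separable class $\mathcal F$. We define a number $\kappa$ that measures how much pure noise $\mathcal F$ can fit. The worst-case price of not knowing the design is shown to lie between $c\kappa^{1/4}$ and $C(1+\kappa)$, with absolute constants. This holds both for the collection of all continuous linear functionals and for $\beta$ alone. Thus the coefficient in (1.1) is the hardest case: if it can be estimated adaptively, so can every other such functional. The criterion involves no logarithmic factors, and it is finer than any condition on the order of the metric entropy.

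Section 2 describes the estimates. Section 3 states the results, including a criterion for root-$n$ estimation of $\beta$ and a bound for global losses. The proofs are in Section 4.

## 2 Method

Let $\mathcal F$ be a class of functions on a measurable space $\mathcal X$. We observe

$$Y_i=g(U_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad g\in\mathcal G,$$

in one of two settings. In plain regression, $U=X$ and $\mathcal G=\mathcal F$. In the partly linear model, $U=(Z,X)\in[-1,1]\times\mathcal X$ and $\mathcal G$ is

$$\mathcal F^+=\{(z,x)\mapsto\beta z+\phi(x):\ |\beta|\le1,\ \phi\in\mathcal F\}.$$

A *design* is any probability distribution $\mu$ of $U$. A *functional* is a linear map $\lambda$ on the span of $\mathcal G$ that is bounded on $\mathcal G$ and continuous along pointwise convergent sequences in $\mathcal G$. Examples are $\beta$, $\phi(x)$ and $\int g\,dQ$ for a finite signed measure $Q$.

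Put $\mathbf Y=(Y_1,\dots,Y_n)^\top$ and write $|\cdot|$ for the Euclidean norm. Given $U_1,\dots,U_n$, and with errors of unit variance, the estimate $v^\top\mathbf Y$ has variance $|v|^2$ and largest bias

$$b_\lambda(v)=\sup_{g\in\mathcal G}\Big|\lambda(g)-\sum_iv_ig(U_i)\Big|.$$

We use

$$\hat\lambda=\hat v^\top\mathbf Y,\qquad\hat v=\arg\min_v\{b_\lambda(v)^2+|v|^2\}.\tag{2.1}$$

This is the minimax linear estimate of Donoho [6], computed conditionally on the covariates as in Armstrong and Kolesár [3]. It makes no use of $\mu$.

For a finite set $\Lambda$ of functionals we choose the weights jointly. Let $(\tilde v_\lambda)_{\lambda\in\Lambda}$ be the minimizer of least norm of

$$\max_\lambda b_\lambda(v_\lambda)+E\max_\lambda|v_\lambda^\top\varepsilon|,\tag{2.2}$$

where the expectation is over $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$. Put $\tilde\lambda=\tilde v_\lambda^\top\mathbf Y$.

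The analysis is in terms of the modulus

$$\omega(\lambda,\nu)=\sup\Big\{\lambda(g):\ g\in\mathcal G,\ \int g^2\,d\nu\le1\Big\},$$

where $\nu$ is a finite measure. We write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm and $\nu_n=\sum_{i\le n}\delta_{U_i}$.

## 3 Results

The first condition describes the class. Its last part ensures that the modulus and the weights above are measurable.

**Condition 1** *The class $\mathcal F\ne\{0\}$ is convex, satisfies $\mathcal F=-\mathcal F$, and consists of measurable functions bounded by 1. It has a countable subclass such that every member of $\mathcal F$ is the pointwise limit of a sequence from that subclass.*

**Condition 2** *The $U_i$ are independent with distribution $\mu$. The $\varepsilon_i$ are independent standard normal variables, independent of the $U_i$.*

Nothing is assumed about $\mu$. The minimax risk when $\mu$ is known is

$$R_n(\lambda,\mu)=\inf_T\sup_{g\in\mathcal G}E_{\mu,g}|T-\lambda(g)|.$$

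For $\lambda\ne0$, define the *price* of not knowing the design by

$$\Pi(\mathcal G,\lambda)=\sup_n\ \inf_T\ \sup_\mu\ \sup_{g\in\mathcal G}\frac{E_{\mu,g}|T-\lambda(g)|}{R_n(\lambda,\mu)},\qquad\Pi(\mathcal G)=\sup_{\lambda\ne0}\Pi(\mathcal G,\lambda).$$

Let $\xi=(\xi_1,\dots,\xi_N)$ be independent uniform random signs. Consider points $u_1,\dots,u_N$, not necessarily distinct, and a vector $\gamma\in\mathbb R^N$. We call them an *$\eta$-fit of size $|\gamma|$* for $\mathcal G$ if there are $g_\xi\in\mathcal G$ with

$$E\sum_{i=1}^N\big(g_\xi(u_i)-\gamma_i\xi_i\big)^2\le\eta|\gamma|^2.$$

The *noise capacity* $\kappa(\mathcal G)\in[0,\infty]$ is the supremum of the sizes of all $\frac12$-fits. Put $\kappa=\kappa(\mathcal F)$.

Our main result is proved in subsection 4.1.

**Theorem 1** *Suppose Conditions 1 and 2 hold. There are absolute constants $c,C>0$ such that each of $\Pi(\mathcal F)$, $\Pi(\mathcal F^+)$ and $\Pi(\mathcal F^+,\beta)$ lies between $c\kappa^{1/4}$ and $C(1+\kappa)$. In particular, each is finite if and only if $\kappa<\infty$. Moreover, in both settings, for all $n$, $\mu$ and $\lambda\ne0$,*

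$$\sup_{g\in\mathcal G}\big\{E_{\mu,g}|\hat\lambda-\lambda(g)|^2\big\}^{1/2}\le C(1+\kappa)R_n(\lambda,\mu).\tag{3.1}$$

A more modest aim is the root-$n$ rate for $\beta$ when the treatment has residual variation. Let $r_m$ be the supremum of those $r\ge0$ for which there are points $x_1,\dots,x_m$ with

$$[-r,r]^m\subset\{(\phi(x_1),\dots,\phi(x_m)):\phi\in\mathcal F\}.$$

Clearly $\sqrt m\,r_m\le\kappa$. Boundedness of $\sqrt m\,r_m$ says that the fat-shattering dimension [1] of $\mathcal F$ at scale $r$ is $O(r^{-2})$.

**Theorem 2** *Suppose Conditions 1 and 2 hold and $0<v_0\le3/4$. Let $R_n^*$ be the minimax mean absolute error for $\beta$, over $g\in\mathcal F^+$ and all designs with $E\operatorname{var}(Z\mid X)\ge v_0$. Then $\sup_n\sqrt n\,R_n^*<\infty$ if and only if $\sup_m\sqrt m\,r_m<\infty$. In that case the estimate (2.1) attains the root-$n$ rate.*

The next result concerns global losses. Let $W$ be the isonormal Gaussian process on $L_2(n\mu)$, and set

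$$L_n(\Lambda,\mu)=\inf_{(w_\lambda)}\Big\{\max_{\lambda\in\Lambda}\sup_{g\in\mathcal G}\Big|\lambda(g)-n\int w_\lambda g\,d\mu\Big|+E\max_{\lambda\in\Lambda}|W(w_\lambda)|\Big\}.$$

Within a factor of two, this is the minimax risk of linear estimates in the white noise model with known design $\mu$.

**Theorem 3** *Suppose Conditions 1 and 2 hold and $\kappa<\infty$. There is an absolute constant $C$ such that, in both settings, for all $n$ and $\mu$ and every finite set $\Lambda$ of functionals,*

$$\sup_{g\in\mathcal G}E_{\mu,g}\max_{\lambda\in\Lambda}|\tilde\lambda-\lambda(g)|\le C(1+\kappa)L_n(\Lambda,\mu).$$

We now specialize to smooth functions. Let $k>0$ and let $p$ be the largest integer less than $k$. Consider the functions on $\mathbb R^d$ whose derivatives of order at most $p$ are bounded by 1, and whose derivatives of order $p$ are $(k-p)$-Hölder with constant 1. Let $\mathcal H_{k,d}$ be the class of their restrictions to $[0,1]^d$. For $1\le q\le d$, let $\mathcal A_{k,d,q}$ consist of the functions

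$$\binom dq^{-1}\sum_{|J|=q}\phi_J(x_J),\qquad\phi_J\in\mathcal H_{k,q}.$$

These are the additive ($q=1$) and interaction models.

**Corollary** *(a) For $\mathcal H_{k,d}$, the capacity is finite if and only if $2k\ge d$.*

*(b) For $\mathcal A_{k,d,q}$, the sequence $\sqrt m\,r_m$ is bounded if and only if $2k\ge q$. The capacity is finite if $2k>q$ and infinite if $2k<q$.*

*(c) For $d\ge2$, the additive class $\mathcal A_{1/2,d,1}$ has infinite capacity.*

**Remarks**

1. By (a), Truong's condition $2k>d$, extended to include equality, is exactly what is needed to drop all assumptions on the design. Part (b) is a form of Stone's dimension reduction principle [22], and (c) shows that the principle can fail at the boundary. The classes $\mathcal H_{1/2,1}$ and $\mathcal A_{1/2,2,1}$ have uniform metric entropies of the same order, and fat-shattering dimensions of the same order. Yet only the first has finite price.

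2. Suppose that $E\sup_{\phi\in\mathcal F}\sum_i\gamma_i\xi_i\phi(x_i)\le\tau|\gamma|$ for all points and all $\gamma$. Every $\frac12$-fit satisfies $E\sum_i\gamma_i\xi_i\phi_\xi(x_i)\ge|\gamma|^2/4$, so $\kappa\le4\tau$. This covers balls in reproducing kernel Hilbert spaces with bounded kernel, and symmetric convex hulls of bounded VC classes.

3. The constant in Theorem 3 does not depend on $\Lambda$, so the theorem covers $L_2$ and $L_\infty$ losses on arbitrarily fine grids. With $t=1+\log\#\Lambda$, Lemma 1 below gives
$$L_n(\Lambda,\mu)\le C\max_\lambda\omega(\lambda,n\mu/t)\le C'\sqrt t\,\max_\lambda R_n(\lambda,\mu).$$
Thus at most a further factor $\sqrt t$ is lost against nonlinear estimates. We do not know whether this factor can be removed for every class.

4. Let $\mathcal F=\mathcal H_{k,d}$ with $2k\ge d$. Suppose that $X$ has a density bounded below on $[0,1]^d$ and that $E\operatorname{var}(Z\mid X)\ge v_0$. If $\|g\|_\mu\le\delta$, then $|\beta|$ and $\|\phi\|_{L_2}$ are $O(\delta)$, so $\|\phi\|_\infty=O(\delta^{2k/(2k+d)})$ by interpolation. Hence (3.1) and Remark 3 give the $L_2$ and $L_\infty$ rates of [24], with no condition on $E(Z\mid X)$.

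5. The designs in the lower bounds depend on $n$. They share a finite support and are within a factor 9 of one another, so even approximate knowledge of the design does not help. We have not determined the best exponents of $\kappa$ in Theorem 1. A particular functional other than $\beta$ may have finite price when $\kappa=\infty$.

6. With equal $\gamma_i$, the capacity is related to the localized complexity of Mendelson [13]. Mou, Wainwright and Bartlett [15] used the fat-shattering dimension to bound from below the sample size needed for efficiency when the design is known. Lemma 2 is in the spirit of Elton's theorem [7]. Lemma 4 exposes a random set in rounds, a device familiar from [2]. The mixtures in subsection 4.1 follow the idea of [16, 17].

## 4 Proofs

Constants $c$ and $C$ are absolute, except in subsections 4.2 and 4.4. In both settings $\mathcal G$ is symmetric, convex and bounded by 2. The modulus decreases in $\nu$, and

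$$\omega(\lambda,\nu/t)\le\sqrt t\,\omega(\lambda,\nu),\qquad t\ge1.\tag{4.1}$$

The first lemma is essentially due to Donoho [6].

**Lemma 1** *For every finite measure $\nu$ there is $w\in L_2(\nu)$ with*

$$\sup_{g\in\mathcal G}\Big|\lambda(g)-\int wg\,d\nu\Big|+\|w\|_\nu\le\omega(\lambda,\nu).\tag{4.2}$$

*Moreover, $\omega(\lambda,n\mu)/4\le R_n(\lambda,\mu)\le3\,\omega(\lambda,n\mu)$, and the conditional mean squared error of $\hat\lambda$ is at most $\omega(\lambda,\nu_n)^2$.*

**Proof.** Let $V$ be the span of $\mathcal G$, normed by the gauge of $\mathcal G$. Give $V\times L_2(\nu)$ the maximum of the two norms. The map $(g,g)\mapsto\lambda(g)$ on the diagonal has norm $\omega(\lambda,\nu)$. A Hahn–Banach extension gives (4.2).

Taking $\nu=\nu_n$ and $v_i=w(U_i)$ proves the last assertion. For $\nu=n\mu$, the estimate $\sum_iw(U_i)Y_i$ has variance at most $5\|w\|_\nu^2$, which gives the upper bound on $R_n$.

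If $g\in\mathcal G$ and $\|g\|_{n\mu}\le1$, the laws of the sample under $g/2$ and $-g/2$ have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$, so $R_n\ge\lambda(g)/4$. $\square$

The next lemma turns correlation with noise into a fit.

**Lemma 2** *(i) Let $K=\{(g(u_1),\dots,g(u_N)):g\in\mathcal G\}$ and $h:\{-1,1\}^N\to K$. Put $a_i=E\,\xi_ih_i(\xi)$ and $B^2=E|h(\xi)|^2$. Then $|a|^2\le3\kappa(\mathcal G)B$.*

*(ii) If $0<\eta\le1/2$ and $0<\kappa'<\kappa(\mathcal G)$, then $\mathcal G$ has an $\eta$-fit of size at least $\sqrt\eta\,\kappa'/64$ with $0\le\gamma_i\le\sup_{g,u}|g(u)|$.*

**Proof.** Assume $a\ne0$. Replace $h(\xi)$ by $\{h(\xi)-h(-\xi)\}/2$. This preserves $a$, does not increase $E|h|^2$, and makes $Eh=0$.

Let $I$ contain each index independently with probability $\rho=\eta|a|^2/(2B^2)$, which is at most 1. Put $H=E(h\mid\xi_I)\in K$. In terms of the Walsh coefficients $\hat h_i(V)$,

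$$e(I):=\sum_{i\in I}E(H_i-a_i\xi_i)^2=\sum_i\ \sum_{V\ne\emptyset,\{i\}}\hat h_i(V)^2\,1\{V\cup\{i\}\subset I\}.$$

Each indicator has mean at most $\rho^2$. Hence the mean over $I$ of $\eta|a_I|^2-e(I)$ is at least

$$\eta\rho|a|^2-\rho^2B^2=\frac{\eta^2|a|^4}{4B^2}.$$

For some $I$, therefore, the vector $a_I$ gives an $\eta$-fit and

$$|a_I|^2\ge\frac{\eta|a|^4}{4B^2}.\tag{4.3}$$

Taking $\eta=1/2$ proves (i).

For (ii), start from a $\frac12$-fit with $|\gamma|\ge\kappa'$ and let $h_i=g_\xi(u_i)$. Then $B\le2|\gamma|$. Also $|a-\gamma|\le|\gamma|/\sqrt2$, so $|a|\ge|\gamma|/4$. Apply (4.3), and reverse $\xi_i$ wherever $a_i<0$. $\square$

**Lemma 3** $\kappa(\mathcal F^+)\le C(1+\kappa)$.

**Proof.** By Lemma 2(ii), it suffices to bound the size of a $\frac1{400}$-fit for $\mathcal F^+$ with $0\le\gamma_i\le2$. We may assume that $|\gamma|^2\ge12$. Split the indices into sets $I_1,I_2$ with $|\gamma_{I_j}|^2\ge|\gamma|^2/3$. Let

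$$g_j=E(g_\xi\mid\xi_{I_j})=\beta_jz+\phi_j.$$

As a vector of values at the $N$ points, $g_j=(\gamma_i\xi_i1\{i\in I_j\})_i+e_j$, where $E|e_j|^2\le|\gamma|^2/400$.

After relabeling, the event $\mathcal E=\{|\beta_1|\le|\beta_2|\}$ has probability at least $1/2$. On $\mathcal E$ put $h=\{g_1-(\beta_1/\beta_2)g_2\}/2$, with $0/0=0$. Off $\mathcal E$ put $h=0$. The linear term cancels, so $h$ is a vector of values of a member of $\mathcal F$.

In the notation of Lemma 2, we have $B\le|\gamma|$, and $2a_{I_1}$ is within $|\gamma|/10$ of $P(\mathcal E)\gamma_{I_1}$. Thus $|a|\ge|\gamma|/12$. Lemma 2(i) for $\mathcal F$ gives $|\gamma|\le432\kappa$. $\square$

By Lemma 3, the bound in Lemma 2(i) holds in both settings with $\kappa(\mathcal G)\le C(1+\kappa)$. Until the lower bounds, assume $\kappa<\infty$.

We come to the main step. A member of $\mathcal G$ that nearly vanishes on a random set of points may be large elsewhere. We show that its *average* over the random set is nevertheless small.

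Let $S_0=\emptyset$. Obtain $S_{j+1}$ from $S_j$ by adding each missing element of $\{1,\dots,N\}$ independently with probability $p_j=2^{-j-2}$. Put $S=\bigcup_jS_j$. Then $P(i\in S)\le1/2$ for each $i$.

**Lemma 4** *Let $K$ be as in Lemma 2. Suppose that to each $T\subset\{1,\dots,N\}$ is assigned $f(T)\in K$ with $\sum_{i\in T}f_i(T)^2\le1$. Then $|Ef(S)|\le C\{1+\kappa(\mathcal G)\}$.*

**Proof.** The vectors $M_j=E(f(S)\mid S_j)$ form a martingale with values in $K$. By Jensen's inequality,

$$\sum_{i\in S_j}M_j(i)^2\le1.\tag{4.4}$$

Fix $j$ and condition on $S_j$. For $i\notin S_j$ put

$$y_i=E(M_{j+1}(i)\mid i\notin S_{j+1}),\qquad y_i'=E(M_{j+1}(i)\mid i\in S_{j+1}).$$

Then $M_j(i)=(1-p_j)y_i+p_jy_i'$, so $|M_j(i)|\le|y_i'|+|y_i-y_i'|$. By Jensen's inequality and (4.4) at step $j+1$, we have $p_j|y'|^2\le1$.

Now generate $S_{j+1}$ in two stages. Let $J$ contain each $i\notin S_j$ independently with probability $2p_j$. Then add to $S_j$ those $i\in J$ for which an independent sign $\xi_i$ equals $-1$.

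Given $J$, the vector $M_{j+1}$ is a function of $\xi_J$. Put $a_i=E(\xi_iM_{j+1}(i)\mid J)$ for $i\in J$. Different indices are added independently, so $E(a_i\mid i\in J)=(y_i-y_i')/2$. Apply Lemma 2(i) to the coordinates in $J$, and use Jensen's inequality on both sides:

$$\frac{p_j}2|y-y'|^2\le E\sum_{i\in J}a_i^2\le3\kappa(\mathcal G)\big\{E|M_{j+1}|^2\big\}^{1/2}.$$

Remove the conditioning and write $m_j=E|M_j|^2$. The preceding bounds give

$$m_j\le1+\frac2{p_j}+\frac{12\kappa(\mathcal G)}{p_j}\sqrt{m_{j+1}}\le\frac3{p_j}+\frac{288\kappa(\mathcal G)^2}{p_j^2}+\frac{m_{j+1}}8.$$

The sequence $m_j$ is bounded, since $K$ is bounded. Iteration yields

$$|Ef(S)|^2=m_0\le\sum_{j\ge0}8^{-j}\Big(\frac3{p_j}+\frac{288\kappa(\mathcal G)^2}{p_j^2}\Big)\le C\{1+\kappa(\mathcal G)^2\}.\qquad\square$$

**Lemma 5** *For every $\lambda$, $\mu$ and $n$, and every integer $t\ge1$,*

$$P\big(\omega(\lambda,\nu_n/t)>C(1+\kappa)\,\omega(\lambda,n\mu/t)\big)\le e^{-t}.$$

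**Proof.** We may assume $\lambda\ne0$. Put $\omega=\omega(\lambda,n\mu)$. We first show that

$$E\,\omega(\lambda,\nu_n)\le C(1+\kappa)\,\omega.\tag{4.5}$$

Let $S\subset\{1,\dots,n\}$ be as in Lemma 4, independent of the covariates. Choose $g_S\in\mathcal G$, as a measurable function of $(U_i)_{i\in S}$, such that

$$\sum_{i\in S}g_S(U_i)^2\le1,\qquad\lambda(g_S)\ge\tfrac12\,\omega\Big(\lambda,\sum_{i\in S}\delta_{U_i}\Big)\ge\tfrac12\,\omega(\lambda,\nu_n).$$

For this it suffices to rescale the first suitable member of a countable approximating subclass.

Take $w$ from (4.2) with $\nu=n\mu$, and consider

$$D=E\sum_{i\notin S}w(U_i)g_S(U_i).$$

Given $S$, the $U_i$ with $i\notin S$ are independent of $g_S$. Therefore

$$D=E\Big[(n-\#S)\int wg_S\,d\mu\Big]\ge E\Big[\Big(1-\frac{\#S}n\Big)\{\lambda(g_S)-\omega\}\Big]\ge\tfrac14E\,\omega(\lambda,\nu_n)-\omega.$$

For an upper bound, write $D$ as the sum over all $i$ minus the sum over $i\in S$. Condition on the covariates and apply Lemma 4 to $f(S)=(g_S(U_i))_{i\le n}$. By the Cauchy–Schwarz inequality and Lemma 3,

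$$D\le C(1+\kappa)\,E\Big\{\sum_iw(U_i)^2\Big\}^{1/2}\le C(1+\kappa)\,\omega.$$

This proves (4.5).

If $t>n$, then $\|g\|_{n\mu/t}\le2$ for all $g\in\mathcal G$, and the lemma is trivial. Otherwise form $t$ disjoint blocks of $\lfloor n/t\rfloor$ observations. Call a block good if the modulus of its counting measure is at most $C'(1+\kappa)\omega(\lambda,n\mu/t)$. By (4.1), (4.5) and Markov's inequality, we can choose $C'$ so that a block fails to be good with probability at most $(2e)^{-2}$. Then more than half of the blocks are good, except with probability at most $2^t(2e)^{-t}=e^{-t}$.

Suppose that more than half are good and that $\sum_ig(U_i)^2\le t$. The sum over some good block is then at most 2. Hence $\lambda(g)\le\sqrt2\,C'(1+\kappa)\omega(\lambda,n\mu/t)$. $\square$

### 4.1 Proof of Theorem 1

By Lemma 5 and (4.1), for each integer $t\ge1$,

$$\omega(\lambda,\nu_n)\le\omega(\lambda,\nu_n/t)\le C(1+\kappa)\sqrt t\,\omega(\lambda,n\mu)$$

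except with probability $e^{-t}$. Lemma 1 now gives (3.1), and with it the three upper bounds.

For the lower bounds, allow $\kappa=\infty$. We use two small absolute constants: first $c_0$ is chosen, and then $\eta_0$. Let $\eta\le\eta_0$. Suppose that $\mathcal F$ has an $\eta$-fit with points $x_1,\dots,x_N$, functions $\phi_\xi$, and

$$0\le\gamma_i\le1,\qquad A^2:=|\gamma|^2\ge c_0/\eta^3.\tag{4.6}$$

We show that $\Pi(\mathcal F^+,\beta)$ and $\Pi(\mathcal F)$ are at least $c\eta^{-1/2}$.

Put $s=\sqrt{c_0}/(\eta A)$, so that $s^2\le\eta$ and $\eta^2s^2A^2=c_0$. In each of the two constructions below we specify a prior on $\xi$, measures $\nu_\xi$, functions $g_\xi$, a functional $\lambda$ and a separation $\Delta$. We also specify an *ideal mean* $s\gamma_i\zeta$ that approximates $g_\xi$.

*Construction I (partly linear model).* Let $\xi$ be uniform. For each $i$ and each $e=\pm1$, let $\nu_\xi$ put mass $\eta(1-\xi_ie/2)/2$ at $(\gamma_ie,x_i)$. Set

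$$g_\xi(z,x)=s\{z/2+\phi_\xi(x)\},\qquad\lambda=\beta,\qquad\Delta=s/2,\qquad\zeta=\xi_i+e/2.$$

*Construction II (plain regression).* Given signs $\sigma_i$, let the $\xi_i$ be independent with $E\xi_i=\sigma_i/2$. Averaging over uniform $\sigma$ makes $\xi$ uniform. Hence we can fix $\sigma$ so that

$$E\sum_i(\phi_\xi(x_i)-\gamma_i\xi_i)^2\le\eta A^2\tag{4.7}$$

holds under this prior as well. Let $\nu_\xi$ put mass $\eta(1-\sigma_i\xi_i/2)$ at $x_i$. Set

$$g_\xi=s\phi_\xi,\qquad\lambda(\phi)=\sum_i\sigma_i\gamma_i\phi(x_i),\qquad\Delta=sA^2/4,\qquad\zeta=\xi_i.$$

The variable $\sum_i\sigma_i\xi_i\gamma_i^2$ has mean $A^2/2$ and variance at most $A^2$. By (4.7), it differs from $\lambda(\phi_\xi)$ by at most $\sqrt\eta A^2$ in mean square norm.

Thus in both constructions $\lambda(g_\xi)\ge\Delta$ with probability at least $0.9$, if $\eta_0$ is small.

*The risk with known design.* Let $\mu_\xi$ be $\nu_\xi$ normalized to a probability, and put $n=\lfloor\eta N/4\rfloor$. The total mass of $\nu_\xi$ lies between $\eta N/2$ and $3\eta N/2$. Also $\eta N\ge\eta A^2\ge c_0/\eta^2$ is large. Hence $n\mu_\xi\ge\nu_\xi/12$.

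In Construction I this gives $\|g\|^2_{n\mu_\xi}\ge\eta\beta^2A^2/24$. In Construction II it gives

$$\|\phi\|^2_{n\mu_\xi}\ge\frac\eta{24}\sum_i\phi(x_i)^2\ge\frac{\eta\,\lambda(\phi)^2}{24A^2}.$$

By Lemma 1, in both cases and for every $\xi$,

$$R_n(\lambda,\mu_\xi)\le\frac{C\Delta}{sA\sqrt\eta}=C\Delta\sqrt{\eta/c_0}.\tag{4.8}$$

*The risk with unknown design.* Draw $\xi$ from the prior, and then draw the covariates from a Poisson process with intensity $\nu_\xi$. Reveal the label of each point, namely $(i,e)$ or $i$. This can only add information. Let $P_0$, $P_1$ and $\bar P_1$ be the laws of the data when the responses have mean $0$, mean $g_\xi$ and the ideal mean, respectively. By (4.7),

$$\mathrm{KL}(P_1\|\bar P_1)\le\tfrac34\eta^2s^2A^2\le c_0.$$

The labeled covariates have the same law under $\bar P_1$ and $P_0$, and given them the $\xi_i$ are independent. So the conditional divergence of $\bar P_1$ from $P_0$ is a sum over $i$. Let $n_i$ be the number of points with index $i$.

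If $n_i\ge2$, convexity bounds the $i$th term by $\frac98n_is^2\gamma_i^2$.

If $n_i=1$, the posterior mean of $\zeta$ is at most $\eta$ in absolute value. Indeed, in Construction I we have $E(\xi_i\mid e)=-e/2$, so this mean is zero. In Construction II the posterior of $\xi_i$ is proportional to $\exp(\eta\sigma_i\xi_i/2)$. Let $V,V'$ be independent posterior draws of $s\gamma_i\zeta$. They are bounded by 1. The $i$th term is at most the $\chi^2$ divergence, which is

$$Ee^{VV'}-1\le(EV)^2+(EV^2)^2\le\eta^2s^2\gamma_i^2+6s^4\gamma_i^2.$$

Finally, $P(n_i=1)\le3\eta/2$ and $E\,n_i1\{n_i\ge2\}\le9\eta^2/4$. Therefore

$$\mathrm{KL}(\bar P_1\|P_0)\le C(\eta^3s^2+\eta s^4+\eta^2s^2)A^2\le3Cc_0.$$

By Pinsker's inequality, we can choose $c_0$ so that $P_0$ and $P_1$ are within $1/4$ in total variation.

Let $T$ be an estimate based on $n$ observations, with risk at most $\rho$ at every pair $(\mu_\xi,0)$ and $(\mu_\xi,g_\xi)$. The Poisson sample has at least $n$ points with probability at least $0.95$. Apply $T$ to $n$ of them, chosen and ordered at random, and decide for $P_1$ if $T>\Delta/2$. The two error probabilities add to at most $4\rho/\Delta+0.2$, and to at least $3/4$. Hence

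$$\rho\ge\Delta/8.\tag{4.9}$$

Comparison with (4.8) shows that both prices are at least $c\eta^{-1/2}$.

Now let $\kappa'<\kappa$ be large and take $\eta=8c_0^{1/4}(\kappa')^{-1/2}$. Lemma 2(ii) supplies a fit satisfying (4.6), so the prices are at least $c(\kappa')^{1/4}$. When $\kappa$ is below an absolute constant, the bound follows because every price is at least 1. Since $\Pi(\mathcal F^+)\ge\Pi(\mathcal F^+,\beta)$, the proof is complete. $\square$

### 4.2 Proof of Theorem 2

Suppose that $\sqrt m\,r_m$ is unbounded. Given $\eta\le\eta_0$, choose a cube $[-r,r]^m$ as in the definition of $r_m$, with $mr^2\ge c_0/\eta^3$. It is an $\eta$-fit with all $\gamma_i=r$, and it satisfies (4.6).

Use Construction I with $Z$ divided by $r$ and $\beta$ multiplied by $r$. Then $Z=\pm1$, $\operatorname{var}(Z\mid X)=3/4$ and $\Delta=sr/2$. With $n=\lfloor\eta m/4\rfloor$, inequality (4.9) gives

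$$\sqrt n\,R_n^*\ge c\sqrt{\eta m}\,sr=c\sqrt{c_0/\eta}.$$

Since $\eta$ is arbitrary, $\sqrt n\,R_n^*$ is unbounded.

For the converse, put

$$\delta_n=C_0\big(n^{-1/2}+r_{\lceil v_0n/32\rceil}\big),$$

where $C_0$ is large and depends only on $v_0$. We claim that, for $n\ge n_0(v_0)$,

$$P\big(\omega(\beta,\nu_n)\le\delta_n\big)\ge1/8.\tag{4.10}$$

Suppose not. Let $Z_i'$ be a conditionally independent copy of $Z_i$ given $X_i$. Let $I=\{i:|Z_i-Z_i'|\ge\sqrt{v_0}\}$ and $N=\#I$. Since $2v_0\le E(Z_i-Z_i')^2\le v_0+4P(i\in I)$, we have $P(i\in I)\ge v_0/4$.

For large $n$, the following therefore hold together with probability at least $1/2$: $N\ge v_0n/8$, and the moduli of both samples $(Z_i,X_i)$ and $(Z_i',X_i)$ exceed $\delta_n$. Condition on the $X_i$, on the unordered pairs $\{Z_i,Z_i'\}$, and on the order of the pairs outside $I$. The signs $\xi_i$ of $Z_i-Z_i'$, $i\in I$, remain uniform. So there is a configuration with $N\ge v_0n/8$ in which both moduli exceed $\delta_n$ for at least $2^{N-1}$ sign vectors.

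For each such vector there are $\phi,\phi'\in\mathcal F$ with

$$\sum_i\{\delta_nZ_i+\phi(X_i)\}^2\le1,\qquad\sum_i\{\delta_nZ_i'+\phi'(X_i)\}^2\le1.$$

The function $h=(\phi'-\phi)/2\in\mathcal F$ then satisfies $\xi_ih(X_i)\ge\delta_n\sqrt{v_0}/4$ for all $i\in I$, with at most $16/(v_0\delta_n^2)\le N/100$ exceptions.

Enlarge each exceptional set to size $\lfloor N/100\rfloor$. There are at most $2^{0.1N}$ choices of such a set together with the signs on it. For one set, therefore, at least $2^{0.9N-1}$ sign patterns are realized with margin $\delta_n\sqrt{v_0}/4$ on its complement. Also $\sum_{j\le N/4}\binom Nj\le2^{0.82N}$. By Sauer's lemma [18], for large $N$ all patterns are realized with this margin on some set of more than $N/4$ points.

A convex set that meets every orthant $\{y:\xi_iy_i\ge r\text{ for all }i\}$ contains the cube of half-side $r$, by the separation theorem. Hence $r_{\lceil v_0n/32\rceil}\ge\delta_n\sqrt{v_0}/4$. This contradicts the definition of $\delta_n$ and proves (4.10).

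Now let $\sqrt m\,r_m$ be bounded. Since $\omega(\beta,\cdot)\le1$, there is $C_1\ge1$ such that $\omega(\beta,\nu_m)\le C_1/\sqrt m$ with probability at least $1/8$, for every $m$. Splitting the sample into $t$ blocks gives

$$P\big(\omega(\beta,\nu_n)>C_1\sqrt{2t/n}\big)\le(7/8)^t,\qquad t=1,2,\dots.$$

Thus $E\,\omega(\beta,\nu_n)=O(n^{-1/2})$, uniformly over the designs. Lemma 1 completes the proof. $\square$

### 4.3 Proof of Theorem 3

Put $\nu=n\mu$. Fix a family $(w_\lambda)$, and let $T=\{0\}\cup\{w_\lambda:\lambda\in\Lambda\}$ and $G=E\max_\lambda|W(w_\lambda)|$.

We use Talagrand's majorizing measure theorem [23, Chapter 2]. It provides maps $\pi_j:T\to T$ such that $\pi_0=0$, $\pi_j$ takes at most $2^{2^j}$ values, $\pi_j$ is the identity for large $j$, and

$$\max_{w\in T}\sum_{j\ge1}2^{j/2}\|\pi_jw-\pi_{j-1}w\|_\nu\le CG.\tag{4.11}$$

Call a nonzero difference $u=\pi_jw-\pi_{j-1}w$ a link of level $j$. There are at most $4^{2^j}$ of them. Each defines a functional $\lambda_u(g)=\int ug\,d\nu$, and $\omega(\lambda_u,\nu/t)\le\sqrt t\,\|u\|_\nu$. Set

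$$\Omega=\max_{j,u}\frac{\omega(\lambda_u,\nu_n/2^j)}{2^{j/2}\|u\|_\nu}.$$

Apply Lemma 5 with $t=l2^j$, for an integer $l\ge2$. It gives

$$P\big(\Omega>C(1+\kappa)\sqrt l\big)\le\sum_{j\ge1}(4e^{-l})^{2^j}\le Ce^{-l}.$$

Hence $E\Omega\le C(1+\kappa)$.

By (4.2) for the measure $\nu_n/2^j$, each link of level $j$ has weights $v_{j,u}\in\mathbb R^n$ with

$$b_{\lambda_u}(v_{j,u})+2^{j/2}|v_{j,u}|\le\Omega\,2^{j/2}\|u\|_\nu.$$

Given the covariates, the Gaussian tail bound and a union bound show that

$$\Xi=\max_{j,u}\frac{|v_{j,u}^\top\varepsilon|}{2^{j/2}|v_{j,u}|}$$

has mean at most $C$.

Let $v_\lambda$ be the sum of the $v_{j,u}$ along the chain of $w_\lambda$. By (4.11),

$$b_\lambda(v_\lambda)\le\sup_{g\in\mathcal G}\Big|\lambda(g)-\int w_\lambda g\,d\nu\Big|+C\Omega G,\qquad\max_\lambda|v_\lambda^\top\varepsilon|\le C\,\Xi\,\Omega G.$$

These inequalities bound the minimum of (2.2), which in turn bounds the conditional risk of $(\tilde\lambda)$. Take expectations, and then the infimum over $(w_\lambda)$. $\square$

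### 4.4 Proof of the Corollary

The logarithm of the covering number of $\mathcal A_{k,d,q}$ at radius $r$ in the supremum norm is $O(r^{-q/k})$ [25, Theorem 2.7.1]. The vertices of a cube $[-r,r]^m$ give $2^m$ functions at mutual distance at least $2r$. Hence $r_m\le Cm^{-k/q}$. Disjoint bumps in $q$ of the coordinates give $r_m\ge cm^{-k/q}$.

This proves the first assertion of (b), and shows that the capacity is infinite if $2k<q$. If $2k>q$, Dudley's entropy integral converges and Remark 2 applies. This proves (b), and also (a) except when $2k=d$.

Let $2k=d$. By Lemma 2(ii), it suffices to bound the size of an $\eta$-fit with $0\le\gamma_i\le1$, for one fixed $\eta$. Let $D_i$ be the open ball with center $x_i$ and volume $c_1\gamma_i^2$. Its radius is proportional to $\gamma_i^{1/k}$. If $c_1$ is small, then $D_i\subset[-1,2]^d$. Moreover, for $y\in D_i$, the Taylor polynomial of degree $p$ of $\phi_\xi$ at $y$ is within $\gamma_i/4$ of $\phi_\xi$ at $x_i$.

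Let $\ell$ be the dimension of the space of polynomials of degree at most $p$. Consider $\ell+1$ of the balls that have a common point $y$. There is $b\ne0$, indexed by these balls, such that $\sum_ib_iP(x_i)/\gamma_i=0$ for every such polynomial $P$. Hence

$$\Big|\sum_ib_i\phi_\xi(x_i)/\gamma_i\Big|\le\tfrac14\sum_i|b_i|.$$

Say that $i$ is *missed* if $|\phi_\xi(x_i)-\gamma_i\xi_i|\ge\gamma_i/2$, and let $q_i$ be the probability of this event. If $\xi_ib_i\ge0$ for all $\ell+1$ indices, the last display forces one of them to be missed. This happens with probability at least $2^{-\ell-1}$.

Divide the balls containing $y$ into groups of $\ell+1$. We obtain

$$\sum_iq_i1_{D_i}(y)\ge c_2\Big(\sum_i1_{D_i}(y)-\ell\Big),\qquad c_2=\frac{2^{-\ell-1}}{\ell+1}.$$

Integrate over $[-1,2]^d$ and use $\sum_iq_i\gamma_i^2\le4\eta|\gamma|^2$. This gives

$$4\eta c_1|\gamma|^2\ge c_2\big(c_1|\gamma|^2-3^d\ell\big).$$

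With $\eta=c_2/8$ we get $|\gamma|^2\le2\cdot3^d\ell/c_1$, which proves (a).

For (c), let $\psi(x)=(1-|2x-1|)_+$ and

$$f_\xi(x)=\sum_{j=1}^L\ \sum_{0\le l<16^j}\xi_{jl}\,4^{-j}\psi(16^jx-l).$$

The $j$th level is bounded by $4^{-j}$ and has Lipschitz constant $2\cdot4^j$. So the $\frac12$-Hölder norm of $f_\xi$ is bounded uniformly in $L$. For a small $c>0$, the function $c\{f_\xi(x_1)-f_\xi(x_2)\}$ therefore belongs to $\mathcal A_{1/2,d,1}$.

Evaluate it at a point with $x_1=(l+\frac12)16^{-j}$ and $x_2=l16^{-j}$. Level $j$ contributes $c4^{-j}\xi_{jl}$. The finer levels contribute nothing, and the coarser levels contribute at most $c4^{-j}/3$ in absolute value. These points form a $\frac19$-fit with $\gamma_{jl}=c4^{-j}$. Its size is $c\sqrt L$, and $L$ is arbitrary. $\square$
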